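# Clique Family Inequalities and the Stable Set Polytope of Pan-Free Graphs Without 5-Wheels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ben Rebea theorem of Eisenbrand, Oriolo, Stauffer and Ventura states that non-negativity, clique and *clique family* inequalities describe the stable set polytope of a quasi-line graph. Quasi-line graphs are claw-free. We extend the theorem to a class of graphs in which claws are allowed.

A *pan* is a chordless cycle of length at least four together with a vertex that has exactly one neighbor on it. Graphs without induced pans include all claw-free graphs, chordal graphs and cographs. We prove that the Ben Rebea system describes the stable set polytope of a pan-free graph if and only if the graph has no induced odd wheel and no induced odd antiwheel. More generally, we give a complete linear description for every pan-free graph without an induced 5-wheel.

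The proof combines the Ben Rebea theorem with a new decomposition theorem: a pan-free graph without an induced 5-wheel is claw-free, is perfect, has a clique cutset, or has a disconnected complement.

## 1 Introduction

The *stable set polytope* $STAB(G)$ of a graph $G=(V,E)$ is the convex hull of the incidence vectors of its stable sets. Weighted stable sets can be optimized in polynomial time if $G$ is *claw-free*, that is, has no induced $K_{1,3}$. Explicit linear descriptions have proved much harder to obtain than algorithms.

A central result of this kind concerns *quasi-line* graphs, in which every neighborhood is the union of two cliques. Eisenbrand, Oriolo, Stauffer and Ventura [8] described their stable set polytope, completing work of Chudnovsky and Seymour [5]. Since then, Oriolo and Stauffer [15] have determined the rank facets for fuzzy circular interval graphs. Galluccio, Gentile and Ventura [10] have treated claw-free graphs with stability number at least four and no 1-join, and Pêcher and Wagler [16] have studied stability number three. The case of stability number two goes back to Cook, see [12]. All of these results concern claw-free graphs.

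The algorithms reach further. A *hole* is an induced cycle of length at least four. A *pan*, also called an *apple*, consists of a hole and a further vertex, the *handle*, with exactly one neighbor on the hole. Every pan contains a claw, so claw-free graphs are pan-free. The class was introduced by Olariu [13], and Brandstädt, Lozin and Mosca [2] solved its weighted stable set problem in polynomial time. We are not aware of a polyhedral counterpart to their result. In this paper we provide one for the pan-free graphs without a 5-wheel.

Throughout, "contains" and "has no" refer to induced subgraphs, and $x(U)=\sum_{v\in U}x(v)$.

### The Ben Rebea Theorem

Let $\mathcal F$ be a list of $n$ cliques, let $1\le p\le n$ be an integer, and put $r=n \bmod p$. Denote by $V_{p-1}$ the set of vertices lying in exactly $p-1$ members of $\mathcal F$, and by $V_{\ge p}$ the set of those lying in at least $p$. The *clique family inequality* of $(\mathcal F,p)$ is

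$$(p-r-1)\,x(V_{p-1})+(p-r)\,x(V_{\ge p})\le (p-r)\left\lfloor \frac np\right\rfloor. \tag{1}$$

It is valid for $STAB(G)$ [14]. By the *Ben Rebea system* of $G$ we mean the following inequalities:

(i) $x(v)\ge 0$ for all $v\in V$;

(ii) $x(K)\le 1$ for all maximal cliques $K$;

(iii) the inequalities (1) in which $\mathcal F$ consists of maximal cliques, $n>2p\ge4$ and $r\ne0$.

**Theorem 1 ([8]).** *If $G$ is quasi-line, then its Ben Rebea system describes $STAB(G)$.*

### Pans and Wheels

An *antihole* is the complement of a hole. Adding a vertex adjacent to all vertices of an odd hole gives an *odd wheel*. Doing the same to an odd antihole gives an *odd antiwheel*. The *5-wheel*, obtained from the hole of length five, is both. Quasi-line graphs contain no pans, odd wheels or odd antiwheels, so the following result includes Theorem 1.

**Theorem 2.** *Let $G$ be pan-free. The Ben Rebea system of $G$ describes $STAB(G)$ if and only if $G$ has no odd wheel and no odd antiwheel.*

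With one more construction, only the 5-wheel needs to be excluded. Two disjoint vertex sets are *complete* to each other if all edges between them are present, and *anticomplete* if none is. Let $K,U,V_1,\dots,V_t$ be disjoint and pairwise complete, where $t\ge0$ and $K$ and $U$ may be empty. Suppose that $K$ is a clique, that $U$ contains no stable set of size three, and that $a_ix\le b_i$ is a clique family inequality of $G[V_i]$. A stable set meets at most one of these sets. Hence the *joined clique family inequality*

$$x(K)+\frac12\,x(U)+\sum_{i=1}^t\frac{1}{b_i}\,a_ix\le 1 \tag{2}$$

is valid for $STAB(G)$. Joining inequalities in this way is a case of Chvátal's substitution [6]. Shepherd [17] used it to describe the stable set polytope of the complements of quasi-line graphs.

**Theorem 3.** *If $G$ is pan-free and has no 5-wheel, then $STAB(G)$ is described by the non-negativity inequalities and the inequalities (2) in which every $G[V_i]$ is quasi-line.*

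We also show that both descriptions fail as soon as the pans of any one size are permitted.

The main step is Theorem 7, which says that the indecomposable graphs of our class are claw-free or perfect. Theorem 1 is then applied to the pieces; we do not reprove it.

The strategy of decomposing pan-free graphs towards claw-free graphs comes from Brandstädt, Klembt, Lozin and Mosca [1, 2]. The algorithm in [2] also passes to non-neighborhoods of vertices, a step that does not directly yield inequalities in the original space. Related decomposition theorems are due to Cameron, Chaplick and Hoàng [3], for pan-free graphs without even holes, and to Hoàng [11], for graphs without odd holes and five-vertex pans. Neither of those classes contains all quasi-line graphs.

### Cutting Planes

Clique family inequalities are split cuts of the polytope defined by (i) and (ii), see [8]. By Theorem 2, one round of split cuts therefore yields $STAB(G)$ for every pan-free graph without odd wheels and odd antiwheels. In that case every facet has at most two different nonzero coefficients.

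There is no such bound in the setting of Theorem 3. Take disjoint holes $O_3,\dots,O_m$, where $O_j$ has length $2j+1$, and make them pairwise complete. The resulting graph has no pan and no 5-wheel, and $\sum_j x(O_j)/j\le1$ defines a facet.

## 2 From Quasi-Line to Pan-Free Graphs

We first fix some notation. A *triad* is a stable set of size three. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$. We say that these vertices are *attached* to $X$. We write $N(v)$ for $N(\{v\})$ and $N[v]$ for $N(v)\cup\{v\}$.

A nonempty set $X$ is *connected* if $G[X]$ is connected, and *anticonnected* if the complement of $G[X]$ is connected. The maximal anticonnected subsets of a set are its *anticomponents*; they are pairwise complete. A *clique cutset* is a clique, possibly empty, whose removal leaves a disconnected graph.

Besides Theorem 1, we use three known results.

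**Theorem 4 (Chvátal [6]).**

*(a) If $G$ is perfect, then (i) and (ii) describe $STAB(G)$.*

*(b) Let $V=V'\cup V''$, where $V'\cap V''$ is a clique and $V'\setminus V''$ is anticomplete to $V''\setminus V'$. Then descriptions of $STAB(G[V'])$ and $STAB(G[V''])$ together describe $STAB(G)$.*

**Theorem 5 (Chudnovsky, Robertson, Seymour and Thomas [4]).** *A graph with no odd hole and no odd antihole is perfect.*

**Theorem 6 (Fouquet [9]).** *A connected claw-free graph that has a triad and no 5-wheel is quasi-line.*

Call a graph *reduced* if it has no pan, no 5-wheel and no clique cutset, and its complement is connected.

A facet of $STAB(G)$ that is not given by (i) can be written as $ax\le1$ with $a\ge0$. Its *roots* are the stable sets whose incidence vectors satisfy $ax=1$. A valid inequality $ax\le 1$ defines a facet exactly when these vectors span $\mathbb R^V$.

**Lemma 1.** *Let $G$ have no pan and no 5-wheel, and let $ax\le1$ define a facet of $STAB(G)$. Let $W$ be an anticomponent of the support of $a$. Then the restriction of $ax\le1$ to $W$ defines a facet of $STAB(G[W])$, and $G[W]$ is reduced. If $|W|\ge2$, then $G[W]$ is not perfect.*

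*Proof.* A stable set meets at most one anticomponent of the support. So the intersection of a root with $W$ is either empty or again a root. The incidence vectors of these intersections span $\mathbb R^W$, and hence the restriction defines a facet.

All coefficients of this facet are positive. By Theorem 4(b), $G[W]$ has no clique cutset, and so it is reduced. If $|W|\ge2$, then $W$ is not a clique, and Theorem 4(a) shows that $G[W]$ is not perfect. □

It remains to understand the reduced graphs that are not perfect. The next two sections show that they are claw-free.

## 3 Triads and Holes in Neighborhoods

The absence of clique cutsets will be used in the following form.

> $(*)$ If $G$ is reduced, $X\neq\emptyset$ and $X\cup N(X)\ne V$, then $N(X)$ contains two nonadjacent vertices.

Our first step adapts a lemma of [1] on graphs without homogeneous sets.

**Lemma 2.** *A reduced graph contains no $K_{2,3}$.*

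*Proof.* Call a set $A$ *good* if it is anticonnected, $|A|\ge2$, and some triad is complete to $A$. Put $R(A)=V\setminus(A\cup N(A))$. If $G$ contains a $K_{2,3}$, then a good set exists. Choose a good set $A$ with $|R(A)|$ minimum and, subject to this, with $|A|$ maximum. Let $\{t_1,t_2,t_3\}$ be a triad complete to $A$.

Suppose that some $v\in N(A)$ is not complete to $A$. Since $A$ is anticonnected, there are nonadjacent $a,a'\in A$ such that $v$ is adjacent to $a$ but not to $a'$. For $i\ne j$, the vertex $v$ is not a handle of the hole $a\,t_i\,a'\,t_j$, so it is adjacent to $t_i$ or $t_j$. We may thus assume that $v$ is adjacent to $t_1$ and $t_2$. As $t_3$ is not a handle of the hole $v\,t_1\,a'\,t_2$, it is adjacent to $v$ as well. Then $A\cup\{v\}$ is good and $R(A\cup\{v\})\subseteq R(A)$, contrary to the choice of $A$.

Hence $N(A)$ is complete to $A$. The complement of $G$ is connected, so $R(A)\neq\emptyset$. By $(*)$, the set $N(R(A))\subseteq N(A)$ contains two nonadjacent vertices. Let $B$ be the anticomponent of $N(A)$ that contains them, and let $z\in R(A)$ have a neighbor in $B$.

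Fix nonadjacent $a,a'\in A$. For nonadjacent $b,b'\in B$, the hole $a\,b\,a'\,b'$ shows that $z$ is adjacent to both or neither of $b,b'$. Thus $z$ is complete to $B$, and the triad $\{a,a',z\}$ shows that $B$ is good. But $B$ is complete to $A$ and to $N(A)\setminus B$. So $R(B)\subseteq R(A)\setminus\{z\}$, a contradiction. □

A *triple* consists of three disjoint, connected and pairwise anticomplete sets.

**Lemma 3.** *Let $G$ be reduced and let $c$ be a vertex.*

*(a) If $Z$ is connected and disjoint from $N[c]$, then no triad in $N(c)$ has two vertices in $N(Z)$.*

*(b) If $c$ is attached to all three sets of a triple, then $c$ is adjacent to every other vertex that is attached to at least two of them.*

*Proof.* (a) Suppose that $\{t_1,t_2,t_3\}$ is such a triad. Among all paths that join two of its vertices and have their interior in $Z$, take a shortest one, say $t_1z_1\dots z_kt_2$. Together with $c$ it forms a hole. Since $t_3$ is not a handle, it is adjacent to some $z_i$. Minimality forces both $i=k$ and $i=1$. Then $c$, $z_1$ and the triad induce a $K_{2,3}$, contrary to Lemma 2.

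(b) Let $(X_1,X_2,X_3)$ be the triple, and suppose that $v\notin N[c]$ is attached to $X_1$ and $X_2$. For $i=1,2$, take a shortest path in $X_i\cup\{v\}$ from $v$ to $N(c)$, and let $x_i$ be its last vertex. The vertices of the two paths other than $x_1,x_2$ form a connected set $Z$ disjoint from $N[c]$, and $x_1,x_2\in N(Z)$. A neighbor of $c$ in $X_3$ completes a triad that contradicts (a). □

**Lemma 4.** *In a reduced graph, every hole contained in the neighborhood of a vertex has length four.*

*Proof.* Length five is excluded by definition. Suppose that $O$ is a hole of length at least six, and that the set $Q$ of vertices complete to $O$ is nonempty. Since $O$ contains a triad, $Q$ is a clique by Lemma 2.

The complement of $G$ is connected, so some vertices outside $Q$ are not complete to $Q$. Let $Y$ be a component of the subgraph that they induce. Then $Y\cap O=\emptyset$, and $N(Y)\setminus Q$ is complete to $Q$. The set $N(Y)$ contains two nonadjacent vertices, either because $O\subseteq N(Y)$ or by $(*)$. Both lie outside $Q$. Join them by an induced path with interior in $Y$.

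Some $c\in Q$ has a non-neighbor on this path, and $c$ is adjacent to both of its ends. Hence there is a subpath whose ends $f,g$ are adjacent to $c$ and whose interior $Z$ is nonempty and disjoint from $N[c]$. The vertices $f$ and $g$ are nonadjacent and lie outside $Q$. By Lemma 3(a),

$$\text{every vertex of } N(c)\setminus\{f,g\} \text{ is adjacent to } f \text{ or to } g. \tag{3}$$

*The set $I=O\cap N(Z)$ is a clique.* Two nonadjacent vertices of $O$ belong to a triad in $O$ unless $O=v_1\dots v_6$ and they are opposite. So if $I$ is not a clique, Lemma 3(a) allows us to assume that $I=\{v_1,v_4\}$. An induced path from $v_1$ to $v_4$ through $Z$ then forms a hole with $v_2$ and $v_3$, and $v_5$ is a handle of it. This is impossible.

*The neighbors of $f$ in $O\setminus I$ form a clique.* Suppose that two of them, $x$ and $x'$, are nonadjacent. Since $f$ and $g$ are nonadjacent, Lemma 3(b) for the triple $(\{x\},\{x'\},Z)$ shows that $g$ is adjacent to neither $x$ nor $x'$. Therefore $(\{x\},\{x'\},Z\cup\{g\})$ is also a triple, and $f$ is attached to its three sets.

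Let $v\ne f$ be a neighbor of $x$ or $x'$ on $O$. If $v$ is adjacent to $g$, then it is adjacent to $f$ by Lemma 3(b). Otherwise it is adjacent to $f$ by (3). Now $x$, $x'$ and their neighbors on $O$ are at least five vertices, and each of them equals $f$ or is adjacent to $f$. It follows that $f\notin O$ and that $f$ has at least five neighbors on $O$.

As $f\notin Q$, some subpath of $O$ forms a hole with $f$. At most four neighbors of $f$ on $O$ lie on this subpath or have a neighbor on it. A fifth one is a handle, a contradiction. This proves the claim, and the same claim holds for $g$.

By (3), $O$ is now covered by three cliques. Hence $O=v_1\dots v_6$, and we may assume that $I=\{v_5,v_6\}$, that the neighbors of $f$ in $O\setminus I$ are $v_1,v_2$, and that those of $g$ are $v_3,v_4$. In particular $v_6\ne f,g$. By Lemma 3(a), neither $\{v_6,f,v_3\}$ nor $\{v_6,g,v_2\}$ is a triad. So $v_6$ is adjacent to $f$ and $g$. Then $v_6\,f\,v_2\,v_3\,g$ is a hole in $N(c)$, and $G$ has a 5-wheel, a contradiction. □

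To apply Lemma 4, we need to find paths inside a neighborhood.

**Lemma 5.** *Let $G$ be pan-free, let $X$ be connected, and let $c\in N(X)$. Let $f,g\in N(X)\cap N(c)$ be nonadjacent. Suppose that for each $h\in\{f,g\}$, some neighbor of $c$ lies outside $X\cup\{h\}$ and is anticomplete to this set. Then $f$ and $g$ are joined by an induced path with interior in $X\cap N(c)$.*

*Proof.* An induced path in $X\cup\{h\}$ with both ends in $N(c)$ lies entirely in $N(c)$. Otherwise a subpath would form a hole with $c$, and the neighbor of $c$ given by the hypothesis would be a handle. Consequently $X\cap N(c)$ is connected and contains a neighbor of $f$ and a neighbor of $g$. □

**Lemma 6.** *Let $G$ be reduced, and let $O$ be a hole in $N(c)$. Then every vertex of $N(c)\setminus O$ has a neighbor in $O$.*

*Proof.* By Lemma 4, $O=v_1v_2v_3v_4$. If the assertion fails, then $c$ is attached to a component $X$ of $G-(O\cup N(O))$. We have $N(X)\subseteq N(O)$, and by $(*)$ there are nonadjacent $f,g\in N(X)$.

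Consider a vertex $h\in N(X)$ that is adjacent to two opposite vertices of $O$, say $v_1$ and $v_3$. By Lemma 3(b) for $(\{v_1\},\{v_3\},X)$, it is also adjacent to $v_2$ and $v_4$. The same lemma, applied to this triple and to $(\{v_2\},\{v_4\},X)$, shows that $h$ is adjacent to every other vertex of $N(X)$.

It follows that $c$ is adjacent to $f$ and $g$, and that neither $f$ nor $g$ has two opposite neighbors on $O$. Neither is a handle, so each has exactly two neighbors on $O$, and these are consecutive. In particular each has a non-neighbor in $O$. Lemma 5 therefore gives an induced path $P$ from $f$ to $g$ with interior in $X\cap N(c)$.

Let the neighbors of $f$ on $O$ be $v_1,v_2$. Up to symmetry there are three cases.

- If $g$ is adjacent to $v_1,v_2$, then $P$ and $v_1$ form a hole with handle $v_4$.
- If $g$ is adjacent to $v_2,v_3$, then $P$ and $v_1,v_4,v_3$ form a hole of length at least six in $N(c)$.
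- If $g$ is adjacent to $v_3,v_4$, then $P$ and $v_2,v_3$ form a hole of length at least five in $N(c)$.

The first case gives a pan, and the other two contradict Lemma 4. □

## 4 The Reduced Graphs with a Claw

We now show that a single claw determines the shape of a reduced graph. In the partition below, $G-Q$ is of the kind that Chvátal and Sbihi [7] call *peculiar*, although we do not need their results.

**Lemma 7.** *Let $G$ be reduced and contain a claw. Then $V$ has a partition into nonempty cliques $X_1,X_2,X_3,S_1,S_2,S_3,Q$ with the following properties.*

*(a) The sets $X_1,X_2,X_3$ are pairwise anticomplete.*

*(b) Each $X_i$ is anticomplete to $S_i$ and complete to $S_j$ for $j\ne i$.*

*(c) Every vertex of $Q$ is complete to $S_1\cup S_2\cup S_3$ and has a neighbor in each $X_i$.*

*Proof.* The claw provides a triple with a vertex attached to all three of its sets. Choose such a triple $(X_1,X_2,X_3)$ with maximal union. Let $Q$ be the set of vertices attached to all three sets. Let $S_i$ be the set of vertices attached to exactly the two sets other than $X_i$, and put $S=S_1\cup S_2\cup S_3$. By maximality, no vertex is attached to exactly one of the sets.

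Suppose that these seven sets do not cover $V$, and let $Z$ be a component of the remaining graph. Then $N(Z)\subseteq S\cup Q$. Any two vertices $f,g\in N(Z)$ are attached to a common set of the triple, say $X_1$, and $f$ is attached to a second one, say $X_2$. Lemma 3(b) for $(Z,X_1,X_2)$ shows that $f$ and $g$ are adjacent. This contradicts $(*)$.

So the seven sets partition $V$. By Lemma 3(b), $Q$ is a clique complete to $S$. This gives (a) and (c).

Fix $c\in Q$, and let $f,g\in S$ be nonadjacent vertices attached to $X_i$. If $f\in S_j$, then $j\ne i$, and a neighbor of $c$ in $X_j$ is anticomplete to $X_i\cup\{f\}$. The same applies to $g$. By Lemma 5, there is an induced path $P_i(f,g)$ from $f$ to $g$ with interior in $X_i\cap N(c)$. We use these paths in three steps.

*Step 1. Each $S_i$ is a clique, and there is a nonadjacent pair between any two of $S_1,S_2,S_3$.*

If $f,g\in S_3$ were nonadjacent, then $P_1(f,g)$ and $P_2(f,g)$ would form a hole in $N(c)$. A neighbor of $c$ in $X_3$ has no neighbor on this hole, contrary to Lemma 6. So $S_3$ is a clique, and by symmetry so are $S_1$ and $S_2$. By $(*)$, the set $N(X_3)=S_1\cup S_2\cup Q$ contains a nonadjacent pair, which must have one vertex in $S_1$ and one in $S_2$. The other two cases are symmetric.

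*Step 2. A nonadjacent pair between two of the sets $S_i$ is complete to the third.*

Let $f\in S_1$ and $g\in S_2$ be nonadjacent, and let $h\in S_3$. Join each two of $f,g,h$ by their edge if they are adjacent. Otherwise join them by the path $P_i$ through the set $X_i$ to which both are attached. The third vertex is anticomplete to that set, so we obtain a hole in $N(c)$. By Lemma 4 it has length four. Hence $h$ is adjacent to $f$ and $g$.

*Step 3. The set $X_1$ is a clique complete to $S_2\cup S_3$.*

Choose nonadjacent $f\in S_1$ and $g\in S_2$. By Step 2, every $h\in S_3$ forms a hole with $P_3(f,g)$. The only vertices of this hole attached to $X_1$ are $g$ and $h$. No vertex of $X_1$ is a handle, so $g$ and $h$ have the same neighbors in $X_1$. Symmetrically, all vertices of $S_2$ have the same neighbors in $X_1$ as some vertex of $S_3$. Thus all vertices of $S_2\cup S_3$ have the same nonempty set $L$ of neighbors in $X_1$.

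Now choose nonadjacent $g'\in S_2$ and $h'\in S_3$. For each $y\in L$, the cycle $y\,g'\,f\,h'$ is a hole by Step 2. A neighbor of $y$ in $X_1\setminus L$ would be a handle. Since $X_1$ is connected, $L=X_1$. Finally, two nonadjacent vertices of $X_1$ would form with $f$ a triad complete to $\{g',h'\}$, contrary to Lemma 2.

Step 3 applies equally to $X_2$ and $X_3$, which completes the proof. □

We can now prove the decomposition theorem.

**Theorem 7.** *Let $G$ have no pan and no 5-wheel. Then $G$ is claw-free, or $G$ is perfect, or $G$ has a clique cutset, or the complement of $G$ is disconnected.*

*Proof.* Assume that $G$ is reduced and contains a claw, and take the partition constructed in Lemma 7. By Theorem 5, it suffices to show that $G$ has no odd hole or odd antihole $O$. Note that two vertices of the same $X_i$ have the same closed neighborhood in $G-Q$.

*Suppose first that $O$ contains a vertex $v_0\in Q$.* The non-neighbors of $v_0$ in $O$ form a connected subset of $X_1\cup X_2\cup X_3$. They therefore lie in a single clique $X_i$. This rules out holes of length at least seven, so $O$ is an antihole, possibly of length five.

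Number the vertices of $O$ cyclically so that consecutive vertices are nonadjacent. Then $v_{-1},v_1\in X_i$. The vertex $v_2$ is adjacent to $v_{-1}$ but not to $v_1$, so $v_2\in Q$. Repeating the argument gives $v_{2j}\in Q$ for all $j$. Since $|O|$ is odd, $O$ lies in the clique $Q$, a contradiction.

*Suppose now that $O\cap Q=\emptyset$.* No two vertices of $O$ have the same closed neighborhood in $O$, so $O$ has at most one vertex in each $X_i$. Fix $c\in Q$, and replace each such vertex by a neighbor of $c$ in the same $X_i$. This gives a copy of $O$ in $N(c)$. By Lemma 4, $O$ is not an odd hole.

Hence $O$ is an odd hole of the complement $H$ of $G-Q$. In the rest of the proof, adjacency refers to $H$. Each $S_i$ is stable. By Step 2 of Lemma 7, a vertex of $S_i$ has neighbors in at most one of the other two sets $S_j$. So every component of $H[S]$ lies in the union of two of the sets $S_i$, and is bipartite. The sets $X_i$ are pairwise complete, and the neighbors of $X_i$ in $S$ are exactly the vertices of $S_i$, to which it is complete.

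Thus $O$ has one or two vertices outside $S$, and $O\cap S$ is a path that alternates between two of the sets $S_i$. If $O$ has one vertex outside $S$, say in $X_1$, then the path meets $S_1$ in its ends only, so it has three vertices. If $O$ has two, say in $X_1$ and $X_2$, then the ends of the path lie in $S_1$ and $S_2$ and its interior avoids both, so it has two vertices. In both cases $|O|=4$, a contradiction. □

## 5 The Linear Descriptions

We first derive the description for all pan-free graphs without a 5-wheel.

*Proof of Theorem 3.* Let $ax\le1$ define a facet, and let $W$ be an anticomponent of the support of $a$. By Lemma 1, the restriction to $W$ defines a facet of $STAB(G[W])$. If $W=\{v\}$, then $a(v)=1$. Otherwise $G[W]$ is reduced and not perfect, so it is claw-free by Theorem 7.

If $W$ contains a triad, then $G[W]$ is quasi-line by Theorem 6. Since $W$ is not a clique, Theorem 1 shows that the restriction is a positive multiple of a clique family inequality of $G[W]$.

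Suppose that $|W|\ge2$ and that $W$ contains no triad. Every vertex of $W$ has a non-neighbor in $W$, so every root of the restriction has two vertices. View these roots as the edges of a graph on $W$. Their incidence vectors span $\mathbb R^W$, so every component of this graph contains an odd cycle. The equations $a(u)+a(v)=1$ along its edges force $a=1/2$ on $W$.

Let $K$ be the union of the anticomponents of size one, and let $U$ be the union of the other anticomponents without a triad. Let $V_1,\dots,V_t$ be the remaining anticomponents. Then $ax\le1$ has the form (2). □

The necessity in Theorem 2 requires one more lemma. We write $\alpha$ for the stability number and $\omega$ for the clique number.

**Lemma 8.** *Let $O$ be an odd hole or odd antihole of a graph $G$, and let $v\notin O$ satisfy*
$$\lambda:=\alpha(O)-\alpha(O\setminus N(v))\ge2.$$
*Then non-negativity, clique and clique family inequalities do not describe $STAB(G)$.*

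*Proof.* Let $J=G[O\cup\{v\}]$. If we set the variables outside $J$ to zero, a description of $STAB(G)$ by such inequalities becomes one of $STAB(J)$, where the lists of cliques may have repeated or empty members. The inequality

$$x(O)+\lambda\,x(v)\le\alpha(O) \tag{4}$$

is valid for $STAB(J)$. The $|O|$ maximum stable sets of $O$ have linearly independent incidence vectors, and some stable set containing $v$ also satisfies (4) with equality. So (4) defines a facet. It is not a clique inequality, and hence it would have to be a positive multiple of an inequality (1).

Comparing coefficients gives $p-r=\lambda(p-r-1)$. Therefore $\lambda=p-r=2$ and $\alpha(O)=2\beta$, where $\beta=\lfloor n/p\rfloor\ge1$ and $n=p\beta+p-2$. Each vertex of $O$ lies in $p-1$ of the cliques, and $|O|=\alpha(O)\omega(O)+1$. Counting incidences yields

$$n\,\omega(O)\ge(p-1)|O|>2\beta(p-1)\,\omega(O).$$

This gives $p-2>\beta(p-2)$, which is impossible for $p\ge2$ and $\beta\ge1$. □

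*Proof of Theorem 2.* If $G$ has an odd wheel or an odd antiwheel, then Lemma 8 applies with $\lambda=\alpha(O)\ge2$.

Assume that $G$ has neither. Let $ax\le1$ define a facet, and let $W$ be the support of $a$. If $W$ has more than one anticomponent, then each of them lies in the neighborhood of a vertex, and so it is perfect by Theorem 5. By Lemma 1, each is a single vertex with coefficient one. In this case, and also when $|W|=1$, the facet is a clique inequality.

Otherwise $G[W]$ is claw-free by Lemma 1 and Theorem 7. The complement of a neighborhood in $G[W]$ then has no triangle. It has no odd hole either, since $G$ has no odd antiwheel. So it is bipartite, and $G[W]$ is quasi-line. By Theorem 1, the facet is a positive multiple of an inequality of type (iii) for $G[W]$.

In either case, extend the cliques involved to maximal cliques of $G$. After scaling, this gives an inequality $a'x\le1$ of the Ben Rebea system of $G$ with $a'\ge a$. Every root of $ax\le1$ satisfies $a'x=1$, and the roots span $\mathbb R^V$. Hence $a'=a$. □

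Finally, no pan can be omitted from the hypotheses.

**Proposition 1.** *For every $k\ge4$ there is a graph with no odd wheel and no odd antiwheel, in which every pan has a hole of length $k$, and whose stable set polytope is described neither by the Ben Rebea system nor by non-negativity and the inequalities (2).*

*Proof.* Let $O$ be a hole whose length is the odd number among $k+2$ and $k+3$. Add a vertex $v$ adjacent to all vertices of $O$ except $k-3$ consecutive ones. Every neighborhood is a path or has at most three vertices, so there is no odd wheel or odd antiwheel. The only holes are $O$, which has no handle, and one hole of length $k$ through $v$.

We have $\alpha(O)-\alpha(O\setminus N(v))=2$. By the proof of Lemma 8, (4) defines a facet and is not a multiple of a clique or clique family inequality. Its support is anticonnected, so a representation in the form (2) could have only one nonzero term. As (4) has two different nonzero coefficients, this term is neither $x(K)$ nor $\frac12x(U)$. Hence there is no such representation. □

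Pan-free graphs that contain a 5-wheel are outside the scope of Theorem 3. They include the claw-free graphs with 5-wheels treated in [10], so that description and ours do not contain one another.

## References

1. A. Brandstädt, T. Klembt, V. V. Lozin, and R. Mosca. On independent vertex sets in subclasses of apple-free graphs. *Algorithmica*, 56:383–393, 2010.
2. A. Brandstädt, V. V. Lozin, and R. Mosca. Independent sets of maximum weight in apple-free graphs. *SIAM Journal on Discrete Mathematics*, 24:239–254, 2010.
3. K. Cameron, S. Chaplick, and C. T. Hoàng. On the structure of (pan, even hole)-free graphs. *Journal of Graph Theory*, 87:108–129, 2018.
4. M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas. The strong perfect graph theorem. *Annals of Mathematics*, 164:51–229, 2006.
5. M. Chudnovsky and P. Seymour. The structure of claw-free graphs. In *Surveys in Combinatorics 2005*, pages 153–171. Cambridge University Press, 2005.
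6. V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.
7. V. Chvátal and N. Sbihi. Recognizing claw-free perfect graphs. *Journal of Combinatorial Theory, Series B*, 44:154–176, 1988.
8. F. Eisenbrand, G. Oriolo, G. Stauffer, and P. Ventura. Circular ones matrices and the stable set polytope of quasi-line graphs. In *IPCO 2005*, LNCS 3509, pages 291–305. Springer, 2005. Journal version: *Combinatorica*, 28:45–67, 2008.
9. J.-L. Fouquet. A strengthening of Ben Rebea's lemma. *Journal of Combinatorial Theory, Series B*, 59:35–40, 1993.
10. A. Galluccio, C. Gentile, and P. Ventura. The stable set polytope of claw-free graphs with stability number at least four, I and II. *Journal of Combinatorial Theory, Series B*, 107:92–122 and 108:1–28, 2014.
11. C. T. Hoàng. On the structure of (banner, odd hole)-free graphs. *Journal of Graph Theory*, 89:395–412, 2018.
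12. T. M. Liebling, G. Oriolo, B. Spille, and G. Stauffer. On non-rank facets of the stable set polytope of claw-free graphs and circulant graphs. *Mathematical Methods of Operations Research*, 59:25–35, 2004.
13. S. Olariu. The strong perfect graph conjecture for pan-free graphs. *Journal of Combinatorial Theory, Series B*, 47:187–191, 1989.
14. G. Oriolo. Clique family inequalities for the stable set polytope of quasi-line graphs. *Discrete Applied Mathematics*, 132:185–201, 2003.
15. G. Oriolo and G. Stauffer. Clique-circulants and the stable set polytope of fuzzy circular interval graphs. *Mathematical Programming*, 115:291–317, 2008.
16. A. Pêcher and A. K. Wagler. On facets of stable set polytopes of claw-free graphs with stability number 3. *Discrete Mathematics*, 310:493–498, 2010.
17. F. B. Shepherd. Applying Lehman's theorems to packing problems. *Mathematical Programming*, 71:353–367, 1995.
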